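# A Short Proof of the Regret Lower Bound for Conservative Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yang et al. (2022), which turns a regret lower bound for an unconstrained bandit or reinforcement learning problem into one for learners that must keep up with a baseline policy. We show that the theorem follows from one line of arithmetic, with the same confidence level, with constant 1, and with an explicit horizon threshold. An example shows that the theorem's hypotheses allow no threshold of smaller order. The original proof also aims at shorter horizons. We state the additional hypothesis it uses there and prove the resulting bound by evaluating the constraint at a single round. Short proofs of the accompanying upper bounds are included.

## 1 Introduction

This paper concerns online learning under a conservative constraint: at every round, the learner's cumulative value must be at least a fraction $1-\alpha$ of what a baseline policy would have earned. Wu et al. (2016) introduced this model for multi-armed bandits and proved a lower bound by constructing hard instances.

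Yang et al. (2022) gave a general reduction. Let $\mu_0$ be the value of the baseline and $\Delta_0$ its suboptimality gap. Their Theorem 1 assumes that every algorithm can be forced to suffer regret $\xi\sqrt T$. It concludes that, beyond some horizon, every conservative algorithm can be forced to suffer regret of order

$$
\max\{\xi\sqrt T,\ \Gamma\},\qquad \Gamma:=\frac{\xi^2\Delta_0}{\alpha\mu_0(\alpha\mu_0+\Delta_0)} .
$$

Their proof defines a budget as a maximum over time, splits into cases on the expected number of baseline plays, extracts an unconstrained algorithm, and maximizes a quadratic. The theorem needs none of these steps.

### 1.1 Our Contributions

**Lower bounds.**

- Theorem 1 is the theorem of Yang et al., with no added hypothesis and no loss in confidence.
- Proposition 1 shows that the threshold $\xi^2/(\alpha\mu_0)^2$ in our proof has optimal order. A longer argument cannot get a better one from the same hypotheses.
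- Theorem 2 covers the shorter horizons considered in the original appendix, where $\Gamma$ can dominate. It needs a further hypothesis, which that appendix uses implicitly.

**Upper bounds.** Theorem 3 recovers the two upper bounds of Yang et al. with explicit constants.

| Result | Unconstrained hardness assumed | Horizon | Lower bound |
|---|---|---|---|
| Yang et al., Theorem 1 | for $T\ge T_0$ | sufficiently large | $\gtrsim\max\{\xi\sqrt T,\Gamma\}$ |
| Theorem 1 | the same | $T\ge\max\{T_0,\xi^2/a^2\}$ | $\max\{\xi\sqrt T,\Gamma\}$ |
| Theorem 2 | at horizon $\lfloor\xi^2/(4b^2)\rfloor$, with a fixed gap | $T\ge\xi^2/(2ab)$ | $\Gamma/8$, or $\Gamma/48$ in expectation |

*Table 1: Lower bounds, with $a=\alpha\mu_0$ and $b=a+\Delta_0$.*

### 1.2 Main Difficulties and Technique Overview

The gap $\Delta_0$ depends on the environment. The original proof chooses a horizon from $\Delta_0$ and then asks for an environment that is hard at that horizon, but this environment may have a different gap. We avoid the circularity by using the bound $\Gamma\le\xi^2/(\alpha\mu_0)$, **which holds in all environments at once**.

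For short horizons, we fix the gap and **read the constraint as a linear upper bound on regret**. A learner cannot meet this bound at its $n$-th exploratory round unless many baseline rounds have come first.

### 1.3 Related Work

The closest work is Yang et al. (2022), and we know of no other proof of their general theorem. Two ideas in Theorem 2 are theirs: deleting the baseline rounds, and examining about $\xi^2/(4b^2)$ exploratory rounds. That theorem is a streamlined and completed form of their argument.

It is well known that the cost of conservatism is of lower order for large $T$ (Wu et al., 2016; Kazerouni et al., 2017), and Yang et al. remark on it too. Our observation is that this already proves their theorem, with a threshold of the best possible order.

Corollary 1 uses the averaging argument of Auer et al. (2002). The first conservative bound of that kind is due to Wu et al. (2016). Section 5 examines the last baseline round, as Kazerouni et al. (2017) do, and contains no new idea.

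Other work changes the constraint or the feedback. Examples are episode-wise constraints (Li et al., 2023) and preference feedback with informative fallback rounds (Deb et al., 2026).

## 2 Preliminaries

**Problems.** A decision-making problem $\mathfrak P$ is a family of environments with a common set of policies, including a baseline $\pi_0$. In each environment, policy $\pi$ has a value $V^\pi\ge0$, and $V^\star=\sup_\pi V^\pi$ is finite. In round $t$, a possibly randomized algorithm $\mathfrak A$ chooses a policy $\pi_t$ from its past observations and receives a fresh observation. This covers bandits and episodic MDPs. The regret is

$$
R_T(\mathfrak A)=\sum_{t=1}^T\,(V^\star-V^{\pi_t}).
$$

**Notation.** The baseline value $\mu_0=V^{\pi_0}$ is known, and $\Delta_0=V^\star-\mu_0$. For a conservative level $\alpha\le 1$, put

$$
a=\alpha\mu_0,\qquad b=a+\Delta_0,\qquad \Gamma=\frac{\xi^2\Delta_0}{ab}.
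$$

We assume $a>0$, since otherwise $\Gamma$ is undefined.

**Conservative algorithms.** An algorithm is *conservative with failure probability $\eta$* if, in every environment, with probability at least $1-\eta$,

$$
\sum_{s=1}^tV^{\pi_s}\ge(1-\alpha)\,t\mu_0\qquad\text{for all }t\le T. \tag{1}
$$

The baseline is *uninformative* if playing it returns only the fixed reward $\mu_0$. This is the model in Appendix A of Yang et al. Theorem 1 does not need it.

## 3 General Framework: The Constraint as a Regret Bound

Subtracting both sides of (1) from $tV^\star$ shows that the constraint at time $t$ says $R_t\le bt$.

Suppose the first $t$ rounds consist of $m$ baseline rounds and $k$ other rounds, and that the latter have total regret $Q$. Then $R_t=Q+\Delta_0m$ and $t=k+m$, so the constraint at time $t$ is equivalent to

$$
Q\le bk+am. \tag{2}
$$

This is the budget inequality of Wu et al. and Yang et al., written in terms of regret.

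## 4 Regret Lower Bound for Conservative Exploration

**Theorem 1** (Yang et al., 2022, Theorem 1, with explicit constants). *Assume:*

> **(H)** *For every algorithm $\mathfrak A'$ and every $T\ge T_0$, there is an environment in which $R_T(\mathfrak A')\ge\xi\sqrt T$ with probability at least $1-\delta$.*

*Let $T_1=\max\{T_0,\lceil\xi^2/a^2\rceil\}$. For every algorithm $\mathfrak A$, in particular every conservative one, and every $T\ge T_1$, there is an environment in which, with probability at least $1-\delta$,*

$$
R_T(\mathfrak A)\ge\max\Big\{\xi\sqrt T,\ \frac{\xi^2\Delta_0}{\alpha\mu_0(\alpha\mu_0+\Delta_0)}\Big\}.
$$

*Proof.* For $T\ge T_1$, in every environment,

$$
\Gamma=\frac{\xi^2}{a}\cdot\frac{\Delta_0}{a+\Delta_0}\le\frac{\xi^2}{a}\le\xi\sqrt T .
$$

Apply (H) to $\mathfrak A$. ∎

The original conclusion asserts that some horizon threshold exists, and $T_1$ is one. The proof keeps the environment and the event supplied by (H). So if (H) is read as giving one environment, or one event, for all $T$, the conclusion holds in that sense too. The same proof works for expected regret.

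One might expect an argument that uses the constraint to reach much smaller horizons. Under (H) alone, this is impossible.

**Proposition 1.** *For every $\xi>0$, there is a problem with an uninformative baseline and $\mu_0=\Delta_0=1/2$ such that:*

1. *(H) holds with $T_0=\lceil4\xi^2\rceil$, with probability one, and with one environment serving all $T\ge T_0$;*
2. *some algorithm always satisfies (1) for every $\alpha$, and always has $R_T\le2\xi\sqrt T$.*

The proof is in Appendix A. In this problem $\Gamma\ge\xi^2/(2a)$, so a bound $R_T\ge c\,\Gamma$ requires

$$
T\ge \frac{c^2\xi^2}{16a^2}.
$$

Thus the threshold in Theorem 1 is optimal up to a constant factor.

**Shorter horizons.** Appendix C of Yang et al. works with $T\ge\xi^2/(ab)+\xi^2/(4b^2)$. In Proposition 1, this threshold is only of order $1/a$ as $\alpha\to0$. Hence (H) does not imply the bound on that range with a universal constant.

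What that appendix uses is hardness of the first $\xi^2/(4b^2)$ non-baseline rounds, in an environment with the prescribed gap. We make this the hypothesis. Call an algorithm *baseline-free* if it never plays $\pi_0$.

**Theorem 2.** *Let $\mathcal E$ be a family of environments with an uninformative baseline and a common gap $\Delta_0$. Suppose that $n=\lfloor\xi^2/(4b^2)\rfloor\ge1$ and $T\ge\xi^2/(2ab)$. Let $\mathfrak A$ be conservative with failure probability $\eta$.*

1. *Suppose every baseline-free algorithm has $\mathbb P(R_n\ge\xi\sqrt n)\ge1-\delta$ in some member of $\mathcal E$. Then $\mathbb P(R_T(\mathfrak A)\ge\Gamma/8)\ge1-\delta-\eta$ in some member of $\mathcal E$.*
2. *Suppose every baseline-free algorithm has $\mathbb E R_n\ge\xi\sqrt n$ in some member of $\mathcal E$, and $\eta\le\alpha/2$. Then $\mathbb E R_T(\mathfrak A)\ge\Gamma/48$ in some member of $\mathcal E$.*

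*Proof of part 1.* Put $B=bn/a$. Since $\xi^2/(8b^2)\le n\le\xi^2/(4b^2)$ and $b\ge a$,

$$
\xi\sqrt n\ge2bn,\qquad T\ge2B\ge n+B,\qquad \Delta_0B\ge\Gamma/8. \tag{3}
$$

Let $M$ be the number of baseline plays of $\mathfrak A$. As $R_T(\mathfrak A)\ge\Delta_0M$, it suffices to show $M\ge B$. This is clear if $\mathfrak A$ almost surely plays only the baseline.

Otherwise, define a baseline-free algorithm $\mathfrak A^\circ$. It runs $\mathfrak A$, answers each baseline request itself with $\mu_0$, and plays every other request. Whenever a run of $T$ rounds ends, it starts a fresh one.

In an environment that is hard for $\mathfrak A^\circ$, with probability at least $1-\delta-\eta$, the first run satisfies (1) and $R_n(\mathfrak A^\circ)\ge2bn$. Suppose this run had $M<B$. By (3), it would contain at least $n$ non-baseline rounds. At the $n$-th of them, (2) would give

$$
R_n(\mathfrak A^\circ)\le bn+aM<2bn,
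$$

a contradiction. ∎

Part 2 uses the same algorithm and is proved in Appendix B. If (H) also holds and $T\ge T_0$, it supplies the term $\xi\sqrt T$ directly. Choosing the environment for the larger of the two bounds gives their maximum.

**Example of a lower bound.** Appendix C checks the hypothesis of Theorem 2 for multi-armed bandits. We do not check it here for linear bandits or MDPs.

**Corollary 1.** *Consider $K\ge2$ unit-variance Gaussian arms with means in $[0,1]$, together with an uninformative baseline. Fix $\Delta_0$ with $12b\le\mu_0+\Delta_0\le1$, and let $T\ge K/(128ab)$. For every conservative algorithm with failure probability at most $\alpha/2$, some instance with gap $\Delta_0$ has*

$$
\mathbb E R_T\ge\frac{K\Delta_0}{3072\,\alpha\mu_0(\alpha\mu_0+\Delta_0)} .
$$

## 5 Upper Bounds

Both algorithms of Yang et al. interleave baseline rounds with the plays $\tilde\pi_1,\tilde\pi_2,\dots$ of an unconstrained algorithm $\widetilde{\mathfrak A}$, which sees only its own rounds. Let $Q_k$ be the regret of its first $k$ plays. Let $C>0$ be its regret coefficient, including logarithmic factors.

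- **Budget-Exploration** knows $\Delta_0$. It plays the baseline $\lceil C^2/(ab)\rceil-1$ times and then follows $\widetilde{\mathfrak A}$.
- **LCBCE** does not know $\Delta_0$. Before the $k$-th play, $\widetilde{\mathfrak A}$ supplies a lower estimate $L_k$ of $\sum_{j\le k}V^{\tilde\pi_j}$. If $m$ baseline rounds have occurred, LCBCE makes that play when $L_k+m\mu_0\ge(1-\alpha)(k+m)\mu_0$. Otherwise it plays the baseline.

**Theorem 3** (Yang et al., 2022, Theorems 2 and 3). *Consider the event that $Q_k\le C\sqrt k$ for all $k\le T$. For LCBCE, require also that $0\le\sum_{j\le k}V^{\tilde\pi_j}-L_k\le C\sqrt k$ for all $k\le T$. On this event, each algorithm satisfies (1) and*

$$
R_T\le C\sqrt T+\frac{5C^2\Delta_0}{ab}.
$$

*Proof.* It suffices to verify (2) and to bound the number of baseline rounds by $5C^2/(ab)$.

For Budget-Exploration, the count is immediate and the initial baseline rounds satisfy (2). If $C\le b$, then $Q_k\le bk$. If $C>b$, then $C^2/(ab)>1$, so the initial phase has $m\ge C^2/(2ab)$ rounds. Hence

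$$
Q_k\le C\sqrt k\le bk+\frac{C^2}{4b}\le bk+am .
$$

For LCBCE, put $U_k=kV^\star-L_k$, so that $Q_k\le U_k\le2C\sqrt k$. The test reads $U_k\le bk+am$. Passing it implies (2), and baseline rounds preserve (2). At the last failed test, if there is one,

$$
0\le am<2C\sqrt k-bk\le C^2/b .
$$

This forces $b<2C$, so $1<4C^2/(ab)$. The number of baseline rounds is therefore $m+1\le5C^2/(ab)$. ∎

## 6 Conclusion

The general lower bound for conservative exploration follows from comparing its two terms, and this comparison gives the best order of horizon threshold that its hypotheses allow. The constraint becomes relevant at shorter horizons. There one needs instances with a prescribed gap that are already hard after about $\xi^2/(4b^2)$ rounds. Given such instances, one application of the constraint suffices.

## Appendix A. Proof of Proposition 1

An environment is a hidden sequence $x\in[0,1]^{\mathbb N}$, and a non-baseline policy is a guess $y\in[0,1]^{\mathbb N}$. Let $j\in\{1,2,\dots,\infty\}$ be the first index at which $y$ and $x$ differ. The guess has value

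$$
1-\min\{1/2,\ \xi/\sqrt j\}
$$

and reveals $x_1,\dots,x_j$. The baseline has value $1/2$ and reveals nothing. Thus $V^\star=1$ and $\Delta_0=1/2$.

**Part 1.** Fix an algorithm and draw the coordinates of $x$ independently and uniformly. We claim that, almost surely, a guess made in round $t$ has $j\le t$. If this held in all earlier rounds, the history depends only on $x_1,\dots,x_{t-1}$ and the algorithm's own randomness. The next guess then matches $x_t$ with probability zero, which proves the claim by induction.

By Fubini's theorem, the claim holds almost surely for some fixed $x$. In that environment, for every $T\ge4\xi^2$, each of the first $T$ rounds has regret at least $\min\{1/2,\xi/\sqrt T\}=\xi/\sqrt T$. Hence $R_T\ge\xi\sqrt T$.

**Part 2.** Every policy has value at least $\mu_0$, so (1) always holds. Consider the algorithm that guesses the revealed prefix followed by zeros. It has $j\ge t$ in round $t$, so

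$$
R_T\le\sum_{t\le T}\frac{\xi}{\sqrt t}\le2\xi\sqrt T. \qquad ∎
$$

## Appendix B. Proof of Theorem 2, Part 2

Define $B$, $M$ and $\mathfrak A^\circ$ as in part 1, again setting aside the trivial case of an algorithm that plays only the baseline. By (3), some environment in $\mathcal E$ has $f:=\mathbb ER_n(\mathfrak A^\circ)\ge2bn$. Put $z=\mathbb EM/B$.

Let $Q$ be the regret of the first $\min\{n,T-M\}$ non-baseline rounds of the first run. If that run satisfies (1), then $Q\le bn+aM$ by (2). In all cases $Q\le nV^\star\le bn+\mu_0n$. Since $\eta\mu_0\le a/2\le b/2$,

$$
\mathbb EQ\le bn+a\,\mathbb EM+\eta\mu_0n\le(3/2+z)\,bn .
$$

Let $p$ be the probability that the first run has fewer than $n$ non-baseline rounds. By (3) and Markov's inequality, $p\le\mathbb P(M>B)\le z$. On that event, $\mathfrak A^\circ$ starts afresh with at most $n$ rounds left. Per-round regrets are nonnegative, so $f\le\mathbb EQ+pf$. As $f$ is finite,

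$$
2(1-z)\le2(1-p)\le\frac{(1-p)f}{bn}\le\frac32+z .
$$

Thus $z\ge1/6$, and $\mathbb ER_T(\mathfrak A)\ge\Delta_0B/6\ge\Gamma/48$. ∎

## Appendix C. Proof of Corollary 1

Take $\xi=\sqrt K/8$, so that $n=\lfloor K/(256b^2)\rfloor$. Since $K\ge2$ and $b\le1/12$, we have $n\ge1$ and hence $n\ge K/(512b^2)$. Put $\varepsilon=\frac12\sqrt{K/n}$, which is at most $12b$, and put $v=\mu_0+\Delta_0$.

In environment $i\in\{1,\dots,K\}$, arm $i$ has mean $v$ and the others have mean $v-\varepsilon$. All means lie in $[0,1]$ and the baseline gap is $\Delta_0$. In a reference environment $0$, all $K$ arms have mean $v-\varepsilon$.

Fix a baseline-free algorithm. Let $\mathbb P_i$ be the law of its first $n$ rounds in environment $i$, and let $N_i$ count its pulls of arm $i$. We use two standard facts.

- The relative entropy between two laws of a bandit history is the sum of the arms' relative entropies, weighted by the expected pull counts under the first law (Lattimore and Szepesvári, 2020, Lemma 15.1). Here this gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\varepsilon^2\,\mathbb E_0N_i/2$.
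- Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

Since $0\le N_i\le n$, they yield

$$
\mathbb E_iN_i\le\mathbb E_0N_i+\frac{n\varepsilon}{2}\sqrt{\mathbb E_0N_i}.
$$

Averaging over $i$, and using concavity and $\sum_i\mathbb E_0N_i=n$,

$$
\frac1K\sum_{i=1}^K\mathbb E_iN_i\le\frac nK+\frac{n\varepsilon}{2}\sqrt{\frac nK}\le\frac{3n}{4}.
$$

Some environment $i$ therefore has $\mathbb E_iR_n\ge\varepsilon n/4=\xi\sqrt n$. Part 2 of Theorem 2 gives the claim. ∎
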